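# Testing $k$-submodularity at small Hamming distance: the exact query exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponent of the query complexity of testing $k$-submodularity of real-valued functions at small Hamming distance, both with and without tolerance. Fix $k\ge2$, and let $N=(k+1)^n$ be the size of the domain.

For every constant $\varepsilon>0$, we give a non-adaptive, one-sided tester making $N^{1/(k+1)+o(1)}$ queries. Conversely, for every $\gamma>0$ there is a constant $\varepsilon=\varepsilon(k,\gamma)>0$ at which every tester needs $N^{1/(k+1)-\gamma}$ queries, even with adaptivity and two-sided error.

Tolerant testing is almost as hard as reading the whole function. For every $\gamma>0$ there is a constant $\varepsilon=\varepsilon(k,\gamma)>0$ such that $N^{1-\gamma}$ queries are needed to distinguish exponentially small distance from distance at least $\varepsilon$.

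Both lower bounds come from a simulation of large linear systems by $k$-submodular functions, which survives the corruption of a small constant fraction of the values. The hard functions are non-monotone and have very large range.

## 1 Introduction

A $k$-submodular function assigns a value to each way of placing some of $n$ elements into $k$ parts. Like ordinary submodularity, which is the case $k=1$, the property has a local description. Marginal gains must diminish as more elements are placed, and the gains of placing one element into two different parts must have a nonnegative sum [WŽ16]. The second condition is called *pairwise monotonicity*.

Haris and Palit [HP26] showed that each condition separately can be tested with $2^{\tilde O(\sqrt n)}$ queries at constant Hamming distance. They also found that the repair procedures behind the two testers conflict, and asked whether the conjunction has a sub-exponential tester. Palit and Yoshida [PY26] later proved a $2^{\Omega(\sqrt n)}$ lower bound for $k=1$, and asked for any nontrivial lower bound for $k\ge2$.

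We show that for $k\ge2$ the query complexity is a power of the domain size, and we find that power as the distance parameter tends to zero. Equality in pairwise monotonicity fixes marginal gains far above the typical points of the domain. This allows typical values to control a region large enough to hold a linear system of exponential size.

### 1.1 Our Results

Throughout, $k\ge2$ is fixed, $q=k+1$ and $N=q^n$. Functions are real-valued, and distance is normalized Hamming distance.

**The testing exponent.** Our tester reads everything above a few random points.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$, there is a non-adaptive, one-sided $\varepsilon$-tester for $k$-submodularity making $O(1/\varepsilon)\cdot q^{\,n/q+\sqrt{n\ln(2/\varepsilon)}}$ queries.*

Our first main result is that this exponent is optimal.

**Theorem 1.2.** *For every $k\ge2$ and $\gamma>0$ there is an $\varepsilon>0$ such that, for all large $n$, every $\varepsilon$-tester for $k$-submodularity makes at least $N^{1/(k+1)-\gamma}$ queries. This holds for adaptive testers with two-sided error.*

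Consequently, whenever $\varepsilon(n)\to0$ and $\log(1/\varepsilon(n))=o(n)$, the query complexity is
$$N^{1/(k+1)+o(1)}.$$
For bisubmodular functions ($k=2$) this is $3^{n/3+o(n)}$.

**The tolerant exponent.** The tester relies on values in an exponentially small part of the domain. If those values may be corrupted, no fixed power saving remains possible at all small distances.

**Theorem 1.3.** *For every $k\ge2$ and $\gamma>0$ there are $\varepsilon,\alpha>0$ such that the following holds for all large $n$. Suppose an algorithm accepts functions within distance $2^{-\alpha n}$ of $k$-submodularity and rejects functions that are $\varepsilon$-far from it, each with probability at least $2/3$. Then it makes at least $N^{1-\gamma}$ queries.*

In particular, estimating the distance to $k$-submodularity within a sufficiently small additive constant requires $N^{1-\gamma}$ queries.

### 1.2 Prior Work

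Seshadhri and Vondrák [SV14] gave a $2^{\tilde O(\sqrt n)}$-query tester for submodularity at constant distance. Their analysis repairs a violation by lowering the function below or above it, and [HP26] extended this repair to partial partitions. Theorem 1.1 is a short consequence of the downward repair.

The closest lower bound is that of [PY26], which builds on an example from [SV14]. Our construction shares three devices with these works: a few coordinates that select among slices, large concave terms that absorb arbitrary data, and a penalty term that vanishes where an inequality is to be enforced. Both works also show that changes to a modular function must propagate. Lemma 4.1 is a statement of this kind that applies to an entire filter at once.

Tolerant testing was introduced by Parnas, Ron and Rubinfeld [PRR06]. Fischer and Fortnow [FF06] separated it from ordinary testing using artificial properties in which a small part of the input is a proof for the rest. Ben-Eliezer, Fischer, Levi and Rothblum [BFLR20] strengthened the separation using iterated secret sharing. Theorem 1.3 realizes their strategy inside $k$-submodularity.

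Our hard linear systems use Shamir's secret sharing [Sha79] and its packed form [FY92]. Linear-algebraic indistinguishability arguments of this type appear in [BHR05]. The selector in Section 6 is related to the DNF multiplexers used for monotonicity lower bounds [BB16].

### 1.3 Technical Overview

**Rigidity.** Suppose a $k$-submodular function agrees on most points with a modular function in which one label has gain $-\lambda$ and all other labels have gain $\lambda>0$. We show that the two agree on the whole filter above a typical point. Diminishing marginal gains then transfers lower bounds on gains from such a slice to the slices below it. Slices with conflicting labels have no common upper bound, so they can carry different lower bounds. This is where we need $k\ge2$.

**Simulation.** With these lower bounds, a constant number of control coordinates can enforce any fixed system of pointwise linear inequalities among several functions. Another $o(n)$ coordinates enforce a quadratic penalty, which makes an inequality conditional on a weighted sum having a given value.

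We then hash points to positions in a table. A typical filter has about $N^{1/q}$ points, and it reaches every position of a table of nearly that size. Hence a nearby $k$-submodular function contains, above most points, an exact solution to a system of equations on the table.

**Hard systems.** For Theorem 1.2, the table stores nearly $N^{1/q}$ secrets, all required to be zero, together with shares of them. One nonzero secret affects almost all final shares, but is hard to locate.

For Theorem 1.3, a single secret is shared down a tree with nearly $N$ leaves, and each filter verifies one root-to-leaf path. The internal labels occupy an exponentially small part of the domain, so we can erase them.

### 1.4 Discussion and Open Problems

Our distance $\varepsilon$ tends to zero with $\gamma$, and we do not determine either exponent at a given constant distance. The construction uses negative marginal gains, so it does not cover monotone $k$-submodularity. It also uses very large values, and it would be interesting to know how large a range is needed for these exponents to appear.

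### 1.5 Organization

Section 2 fixes notation, and Section 3 gives the tester. Section 4 proves the rigidity lemma. Sections 5–7 build the simulation, and Section 8 derives the two lower bounds. Appendix A constructs the hash function.

## 2 Preliminaries

Let $\Sigma=\{0,1,\dots,k\}$. A *partial partition* is a point $X\in\Sigma^n$, where $X(e)=0$ means that $e$ is unassigned. We write $|X|$ and $z(X)$ for the numbers of assigned and unassigned elements, and $\mu$ for the uniform measure.

We write $X\preceq Y$ if $Y$ agrees with $X$ on every element assigned in $X$. The *ideal* and *filter* of $X$ are $I(X)=\{Y:Y\preceq X\}$ and $F(X)=\{Y:Y\succeq X\}$. An *up-set* is a union of filters. If $X(e)=0$ and $i\in[k]$, then $X_e^i$ is obtained by giving $e$ the label $i$, and the *marginal gain* is
$$\Delta_f(X,i,e)=f(X_e^i)-f(X).$$
We use $k$-submodularity only through the following characterization.

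**Theorem 2.1** ([WŽ16]). *A function $f:\Sigma^n\to\mathbb R$ is $k$-submodular if and only if it has both of the following properties.*

- ***Diminishing marginal gains.*** *If $X\preceq Y$ and $Y(e)=0$, then $\Delta_f(X,i,e)\ge\Delta_f(Y,i,e)$ for all $i\in[k]$.*
- ***Pairwise monotonicity.*** *If $X(e)=0$ and $i\ne j\in[k]$, then $\Delta_f(X,i,e)+\Delta_f(X,j,e)\ge0$.*

It suffices to check the first condition when $|Y|=|X|+1$. Such an inequality is a *square* with bottom $X$. An inequality of the second kind is a *triangle* with bottom $X$.

A function is *modular* if it is a sum of functions of single coordinates. Adding a modular function preserves diminishing marginal gains. A function *ignores* a set of coordinates if it does not depend on them.

A function is *$\varepsilon$-far* if it differs from every $k$-submodular function on at least an $\varepsilon$ fraction of the points. An *$\varepsilon$-tester* accepts $k$-submodular functions and rejects $\varepsilon$-far functions, each with probability at least $2/3$. Fixing coordinates preserves $k$-submodularity, so padding a function with ignored coordinates preserves its distance to the property.

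## 3 Testing by reading filters

### 3.1 Algorithm

Repeat the following $\lceil4/\varepsilon\rceil$ times, and accept if no repetition rejects.

1. Sample $X\in\Sigma^n$ uniformly.
2. If $z(X)\le n/q+\sqrt{n\ln(2/\varepsilon)}$, query all of $F(X)$, and reject if it contains a violated square or triangle.

### 3.2 Analysis

*Proof of Theorem 1.1.* The tester never rejects a $k$-submodular function. Its query bound follows from $|F(X)|=q^{z(X)}$.

For any $V$, the function $-\mathbf 1_{I(V)}$ satisfies every square and triangle, and strictly satisfies those with bottom $V$. Indeed, $I(V)$ is closed downward, and it contains the top of a square whenever it contains both sides. We can therefore make $f$ $k$-submodular by subtracting a large multiple of $\mathbf 1_{I(V)}$ for each bottom $V$ of a violation.

If $f$ is $\varepsilon$-far, the union of these ideals has measure at least $\varepsilon$. Every point of the union has a violation in its filter. By Hoeffding's inequality, Step 2 skips at most an $\varepsilon/2$ fraction of the points. Each repetition thus rejects with probability at least $\varepsilon/2$. ∎

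## 4 Rigidity on filters

### 4.1 Setup

Let $g_1,\dots,g_r:\Sigma^n\to\mathbb R$ have diminishing marginal gains. An element $e$ is *active* at $X$ if $X(e)=0$ and $\Delta_{g_j}(X,i,e)>0$ for some $i,j$. The set $\mathrm{Act}(X)$ of active elements can only shrink as $X$ grows.

**Lemma 4.1 (Rigidity lemma).** *Let $U$ be an up-set such that, at every $X\in U$, all marginal gains of all unassigned inactive elements are zero. Let $\mathcal B$ consist of the points outside $U$ and the points where some $g_j$ is nonzero. Then, for all but an $O_k(\mu(\mathcal B))$ fraction of the points $X$, every $g_j$ vanishes on $F(X)$.*

The hypothesis on $U$ holds in each of the following cases, which are the only ones we use.

- **(R1)** There is one function, and its gains on $U$ are nonnegative.
- **(R2)** There is one function $g$ and a label $\tau\in[k]$ such that $\Delta_g(X,\tau,e)+\Delta_g(X,i,e)\ge0$ for all $X,e$ and $i\ne\tau$. Here $U=\Sigma^n$.
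- **(R3)** There are two functions, and their sum vanishes on $U$.

### 4.2 Proof of Lemma 4.1

If $S$ is unassigned in $X$, let $X+\Sigma^S$ be the subcube obtained by varying the coordinates in $S$.

**Claim 4.2.** *If $X\notin\mathcal B$ and $\mathcal B$ has density less than $q^{-2}$ in $X+\Sigma^S$, then $\mathrm{Act}$ is constant on $X+\Sigma^S$.*

*Proof.* Fix $e\in S$ and $i\in[k]$. After fixing $e$ to $i$, the density of $\mathcal B$ is less than $1/q$. Fix the other coordinates of $S$ one at a time, always keeping the density below $1/q$. This defines an ascending chain from $X_e^i$ to a point outside $\mathcal B$, where coordinates not yet fixed are left unassigned.

Just before a coordinate $t$ is fixed, the remaining subcube contains a line in direction $t$ that avoids $\mathcal B$. All gains along that line are zero, and its bottom lies above the current point of the chain. So no $g_j$ decreases at this step. Hence $g_j(X_e^i)\le0=g_j(X)$, and $S\cap\mathrm{Act}(X)=\emptyset$.

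The elements of $S$ remain inactive throughout $F(X)\subseteq U$. Thus every $g_j$ ignores $S$ on $F(X)$, which proves the claim. ∎

**Claim 4.3.** *Let $u:\Sigma^n\to\{0,1\}$ be non-decreasing and determined by $\mathrm{Act}$. Then $\mathrm{Var}_\mu[u]=O_k(\mu(\mathcal B))$.*

*Proof.* We generate a point $X$ and a set $S$, one coordinate at a time. Let $E_t$ be the average of $u$ over the points with prefix $X(1),\dots,X(t)$. Let $d_t$ be the amount by which $E_{t-1}$ exceeds the value that $E_t$ would have if $X(t)=0$. Then $0\le d_t\le1$.

With probability $\theta_t=d_t/(2k)$, put $t$ in $S$ and set $X(t)=0$. Otherwise choose $X(t)$ uniformly from $\Sigma$. Let $Y$ be uniform in $X+\Sigma^S$. In either case $Y(t)$ is a fresh uniform label, so $Y\sim\mu$. Since $X\preceq Y$,
$$V:=\Pr[u(X)\ne u(Y)]=E_0-\mathbb E[E_n]=\mathbb E\sum_t\theta_td_t=\frac1{2k}\,\mathbb E\sum_td_t^2 .$$

We first bound $V$ from below. Given the past, the $q$ possible increments $\xi=E_t-E_{t-1}$ sum to zero and are at least $-d_t$. They therefore lie in $[-d_t,kd_t]$. Averaging $(\xi+d_t)(kd_t-\xi)\ge0$ shows that their mean square is at most $kd_t^2$. The increment for label $0$ has square $d_t^2$, so the same bound holds under our biased choice. The drift is nonpositive and $E_{t-1}\ge0$, so
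$$E_0-V=\mathbb E[E_n^2]\le E_0^2+k\,\mathbb E\sum_td_t^2=E_0^2+2k^2V.$$
Thus $\mathrm{Var}_\mu[u]\le(2k^2+1)V$.

We next bound $V$ from above. The conditional law of $X(t)$ has $\chi^2$-divergence $k\theta_t^2$ from uniform. By the chain rule,
$$\mathrm{KL}(X\,\|\,\mu)\le k\,\mathbb E\sum_t\theta_t^2=V/2.$$
The variational inequality for relative entropy gives
$$\Pr[X\in\mathcal B]\le\mathrm{KL}(X\,\|\,\mu)+\ln\mathbb E_\mu[\exp(\mathbf 1_{\mathcal B})]\le V/2+2\mu(\mathcal B).$$
The density of $\mathcal B$ in $X+\Sigma^S$ has mean $\mu(\mathcal B)$, because $Y$ is uniform. Claim 4.2 and Markov's inequality now give $V\le V/2+(q^2+2)\mu(\mathcal B)$. ∎

*Proof of Lemma 4.1.* Let $p_t=\mu\{X:\mathrm{Act}(X)\cap[t]=\emptyset\}$. Claim 4.3 gives $p_t(1-p_t)\le\eta$ for all $t$, where $\eta=O_k(\mu(\mathcal B))$. We may assume $\eta<1/6$.

Each $p_t$ lies in $[0,2\eta]\cup[1-2\eta,1]$. Also $p_0=1$ and
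$$0\le p_{t-1}-p_t\le\mu\{X:X(t)=0\}\le1/3.$$
The sequence cannot cross between the two intervals, so $p_n\ge1-2\eta$. If $X\notin\mathcal B$ and $\mathrm{Act}(X)=\emptyset$, all gains on $F(X)$ vanish, and hence so does every $g_j$. ∎

### 4.3 Comparing different filters

**Lemma 4.4.** *Partition $\Sigma^n$ into classes. Suppose $\mu(G)\ge1-\eta$, and any two points of $G$ with a common upper bound lie in the same class. Then some class has measure at least $1-2q\eta$.*

*Proof.* Choose a uniform point of $[k]^n$. Obtain $X$ and $Y$ from it independently, by unassigning each element with probability $1/q$. Both are uniform, so they lie in different classes with probability at most $2\eta$.

On one coordinate, the Markov operator from $X$ to $Y$ is symmetric with eigenvalues $1$, $k/q$ and $0$. A class of measure $p$ therefore contains both points with probability at most $p^2+\frac kq\,p(1-p)$. Summing over classes,
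$$2\eta\ge\frac1q\sum p(1-p)\ge\frac{1-\max p}{q}.\qquad∎$$

## 5 Simulating linear inequalities

### 5.1 Setup

A family $(A^h)_{h\in\Sigma^\nu}$ of functions on $\Sigma^n$ is *diminishing* if each $\Delta_{A^h}(X,i,e)$ is non-increasing in the pair $(h,X)$. A *floor* is a lower bound on all these gains.

**Lemma 5.1 (Simulation lemma).** *Fix a finite system $\mathcal S$ of homogeneous non-strict linear inequalities with integer coefficients in $r$ variables. Let $n,\nu,B$ and real numbers $m_1,\dots,m_r$ be given. Consider tuples $A=(A_1,\dots,A_r)$ of diminishing families with $|A_j|\le B$ and floors $m_j$. One can associate with every such tuple a function $f_A$ on $\Sigma^{O(1)}\times\Sigma^\nu\times\Sigma^n$ with the following properties.*

1. *The value $f_A(\cdot,h,X)$ depends on $A$ only through $A^h(X)$.*
2. *If $A^h(X)$ satisfies $\mathcal S$ for all $h,X$, then $f_A$ is $k$-submodular.*
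3. *Suppose $f_A$ is within distance $\varepsilon$ of a $k$-submodular function. Then there are diminishing families $\tilde A_j$ and up-sets $U^h$ such that, at every $X\in U^h$, the vector $\tilde A^h(X)$ satisfies $\mathcal S$ and the gains of $\tilde A_j^h$ are at least $m_j$. Moreover,*
$$\Pr_{h,X}\big[X\notin U^h\ \text{ or }\ \tilde A^h(X)\ne A^h(X)\big]=O(\varepsilon).$$

*The implicit constants depend only on $k$ and $\mathcal S$.*

We first normalize $\mathcal S$. Write each inequality as one sum of variables being at least another, with repetitions allowed. Replace every occurrence by a fresh copy, which inherits the family and floor of the original. Require a copy on the larger side to be at most its original, and a copy on the smaller side to be at least its original.

We may thus assume that inequality $c$ reads
$$\sum_{j\in I_c}A_j\ge\sum_{j\in J_c}A_j,$$
where $I_c,J_c$ are disjoint and $V_c=I_c\cup J_c$ is nonempty. Also, any two variables occur together in at most one inequality.

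### 5.2 A Boolean gadget

Introduce *controls* $p_j,p'_j$ for each variable and $s_c,t_c$ for each inequality. Let $\mathcal C$ be the set of controls. For $v\in\{0,1\}^{\mathcal C}$, let $\kappa_j(v)$ indicate the conjunction of the following requirements:

- $(v_{p_j},v_{p'_j})=(1,0)$;
- $(v_{s_c},v_{t_c})=(0,1)$ whenever $j\in I_c$;
- $(v_{s_c},v_{t_c})=(1,1)$ whenever $j\in J_c$.

Let $\mathcal C_j$ be the set of controls in this conjunction. Two controls are *linked* if they lie in a common $\mathcal C_j$. Let $Z$ be the set of $v$ where all $\kappa_j$ vanish. Fix $v^j$ with $\kappa_j(v^j)=1$ in which $p_j$ is the only $p$- or $p'$-control equal to $1$.

Let $\delta_c(v)$ count the violated literals of the conjunctions $\kappa_j$ with $j\in V_c$, omitting the literals on $s_c,t_c$. It is an affine function of $v$. Define
$$\Phi(v)=-H_1\sum_cv_{s_c}v_{t_c}\delta_c(v)-H_2\sum_{\{a,a'\}}v_av_{a'},$$
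where the second sum runs over linked pairs other than the pairs $\{s_c,t_c\}$. Take $H_1=rB$, and then take $H_2$ sufficiently large.

**Claim 5.2.**

(a) *If $y\in[-B,B]^r$ satisfies $\mathcal S$, then $\Phi+\sum_jy_j\kappa_j$ is submodular.*

(b) *If $\Phi+\psi$ is submodular and $\psi$ vanishes on $Z$, then $(\psi(v^j))_j$ satisfies $\mathcal S$.*

*Proof.* Write $\partial_a$ for the discrete derivative in direction $a$. Submodularity means that all mixed second derivatives are nonpositive. For unlinked pairs, the mixed derivatives of $\Phi$ and of every $\kappa_j$ vanish. Also, $\partial_{s_c}\partial_{t_c}\Phi=-H_1\delta_c$.

(a) Consider a pair $\{s_c,t_c\}$. If $\delta_c\ge1$, the term $-H_1\delta_c$ dominates. If $\delta_c=0$, the mixed derivative is $\sum_{J_c}y_j-\sum_{I_c}y_j\le0$. The choice of $H_2$ handles all other linked pairs.

(b) The mixed derivatives of $\psi$ are nonpositive on unlinked pairs. Let $w$ have all $p$- and $p'$-controls equal to $0$, and write $w+a$ for the result of switching on control $a$. Both $w$ and $w+p_j+p'_j$ lie in $Z$, so
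$$y_j(w):=\psi(w+p_j)=\partial_{p_j}\psi(w)=-\partial_{p'_j}\psi(w+p_j).$$
A control outside $\mathcal C_j$ is linked to neither $p_j$ nor $p'_j$. So $y_j(w)$ is both non-increasing and non-decreasing in each $s$- or $t$-control outside $\mathcal C_j$. It follows that $y_j(w)=\kappa_j(w+p_j)\,\psi(v^j)$.

Fix $c$, and put $w^+=w+\sum_{j\in V_c}p_j$. Switching on these controls one at a time gives $\psi(w^+)\le\sum_{j\in V_c}y_j(w)$. Switching on the corresponding $p'_j$ then returns to $Z$, and gives $-\psi(w^+)\le-\sum_{j\in V_c}y_j(w)$. Hence equality holds.

The sets $\mathcal C_j\setminus\{s_c,t_c\}$ for $j\in V_c$ are disjoint, so we can choose $w$ with $\delta_c(w^+)=0$. On the square obtained by varying $s_c,t_c$,
$$0\ge\partial_{s_c}\partial_{t_c}(\Phi+\psi)=\sum_{j\in J_c}\psi(v^j)-\sum_{j\in I_c}\psi(v^j).\qquad∎$$

### 5.3 Proof of Lemma 5.1

**Construction.** The extra coordinates are $u\in\Sigma^{\mathcal C}$ and $\tau\in\Sigma$. Define Boolean vectors
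$$u^-_a=\mathbf 1[u(a)=1],\qquad u^+_a=\mathbf 1[u(a)\in\{0,1\}].$$
Then $u^-\le u^+$. As $u$ grows, $u^-$ can only increase and $u^+$ can only decrease. Put $K=1+4r(B+\max_j|m_j|)$ and
$$\lambda(v)=K(1+z(v))+\sum_jm_j\kappa_j(v).$$
This function is positive and decreasing. Let $n_\tau(X)$ count the elements with label $\tau$. Define
$$
f_0(u,\tau,h,X)=
\begin{cases}
\Phi(u^-)+K(1+z(u^-))|X|+\sum_j\kappa_j(u^-)A_j^h(X)-H_4\,z(u),&\tau=0,\\[3pt]
\lambda(u^-)\big(|X|-n_\tau(X)\big)-\lambda(u^+)\,n_\tau(X)-H_3\,z(u)^2,&\tau\ne0,
\end{cases}
$$
and
$$f_A=f_0-H_5\,z(h)\,z(u,\tau,h)-H_6\,z(u,\tau,h).$$
The numbers $H_3,\dots,H_6$ are chosen sufficiently large, in that order. Since $|A_j|\le B$, they can be chosen independently of $A$. This gives Item 1.

**Completeness.** The gain of assigning label $i$ to a coordinate $e$ of $X$ is
$$
\begin{cases}
K(1+z(u^-))+\sum_j\kappa_j(u^-)\,\Delta_{A_j^h}(X,i,e),&\tau=0,\\
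\lambda(u^-),&\tau\notin\{0,i\},\\
-\lambda(u^+),&\tau=i.
\end{cases}
$$
Each expression is non-increasing in $(h,X)$, and also in $u$ by the choice of $K$. The first is at least $\lambda(u^-)$, so assigning $\tau$ cannot increase the gain. Hence all squares involving $e$ hold. The triangles on $e$ hold because $\lambda(u^-)\ge\lambda(u^+)>0$.

Consider a square on two coordinates of $u$ with $\tau=0$. If both new labels are $1$, it holds by Claim 5.2(a), and otherwise it holds with equality. The remaining inequalities are handled by the large terms:

- $H_3$ handles squares on two coordinates of $u$ when $\tau\ne0$.
- $H_4$ handles squares on $\tau$ and a coordinate of $u$.
- $H_5$ handles squares on a coordinate of $h$ and another coordinate of $(u,\tau,h)$.
- $H_6$ handles triangles on the coordinates of $(u,\tau,h)$.

Each of these terms strictly satisfies its own inequalities and leaves the earlier ones unchanged. This gives Item 2.

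**Soundness.** Let $g$ be $k$-submodular and within distance $\varepsilon$ of $f_A$. Let $\varepsilon_h$ be their distance after fixing $h$. After also fixing $(u,\tau)$, their distance is $O(\varepsilon_h)$.

Regard $v\in\{0,1\}^{\mathcal C}$ as a point of $\Sigma^{\mathcal C}$, and obtain $v^*\succeq v$ by replacing each $0$ by $2$. For $\tau\in\{1,2\}$, the function $f_A(v^*,\tau,h,\cdot)$ is modular. Its gain is $-\lambda(v)$ for label $\tau$, and $\lambda(v)$ for every other label.

Apply (R2) to $g-f_A$ on each of these constantly many slices. We obtain an up-set $U_1^h$ of measure $1-O(\varepsilon_h)$ on which $g$ and $f_A$ agree in all of them. For any label $i$, choose $\tau\in\{1,2\}\setminus\{i\}$. Since $(v,0)\preceq(v^*,\tau)$,
$$\Delta_{g(v,0,h,\cdot)}(X,i,e)\ge\lambda(v)\qquad\text{for all }X\in U_1^h.\tag{1}$$

Now define
$$\psi_v^h(X)=g(v,0,h,X)-f_A(v,0,h,X)+\sum_j\kappa_j(v)A_j^h(X).$$
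This equals $g(v,0,h,X)-\Phi(v)-K(1+z(v))|X|$, plus terms that ignore $X$ and are modular in $v$. Hence $\psi_v$ is a diminishing family, and $v\mapsto\Phi(v)+\psi_v^h(X)$ is submodular. By (1), the gains of $\psi_v^h$ on $U_1^h$ are at least $\sum_jm_j\kappa_j(v)$.

For $v\in Z$, case (R1) applies to $\psi_v^h$. So there is an up-set $U^h\subseteq U_1^h$ of measure $1-O(\varepsilon_h)$ on which $\psi_v^h$ vanishes for all $v\in Z$. By Claim 5.2(b), the families $\tilde A_j=\psi_{v^j}$ satisfy Item 3. ∎

## 6 Simulating conditional inequalities

### 6.1 Setup

A *conditional system* on $\Sigma^n$ consists of sets $W_1,\dots,W_r\subseteq[n]$ and finitely many constraints
$$\ell_c(X)=\theta_c\ \Longrightarrow\ \sum_jn_{cj}\,a_j(X)\ge0.$$
Here $n_{cj}$ and $\theta_c$ are integers, and $\ell_c(X)=\sum_e\omega_{c,e}(X(e))$ has nonnegative integer weights with $\omega_{c,e}(0)=0$. The matrix $(n_{cj})$ is the *shape* of the system. An *assignment* is a tuple of functions $a_j:\Sigma^n\to\mathbb R$ in which $a_j$ ignores $W_j$.

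**Proposition 6.1.** *Let a conditional system on $\Sigma^n$, with $n\ge2$, and a bound $B$ be given. One can associate with every assignment $a$ bounded by $B$ a function $f_a$ on $\Sigma^{O(\sqrt n\log n)}\times\Sigma^n$ with the following properties.*

1. *The value $f_a(\cdot,X)$ depends on $a$ only through $a(X)$.*
2. *If $a$ satisfies the system everywhere, then $f_a$ is $k$-submodular.*
3. *Suppose $f_a$ is within distance $\varepsilon$ of a $k$-submodular function. Then there are an assignment $\tilde a$, a set $G$ of measure $1-O(\varepsilon)$, and sets $\mathrm{Blk}(X)$ of unassigned elements with $\mathbb E|\mathrm{Blk}(X)|=O(\varepsilon n)$, such that the following holds. For each $X\in G$, we have $\tilde a(X)=a(X)$, and $\tilde a$ satisfies the system on*
$$\mathrm{Cube}(X)=\{Y\succeq X:\ Y(e)=0\text{ for all }e\in\mathrm{Blk}(X)\}.$$

*The implicit constants depend only on $k$ and the shape.*

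We call the elements of $\mathrm{Blk}(X)$ *blocked*.

### 6.2 Construction

**The selector.** Let $R=\lceil\sqrt{kn}\rceil$, and let $w$ be the least integer with $p:=(k/q)^w\le1/R$. Then $p\ge1/(2R)$. Arrange $\nu=2Rw$ coordinates in two rows, each with $R$ groups of size $w$. A group is *complete* if all its coordinates are assigned. Fix a surjection $[R]^2\to[n]\times[k]$.

A point $h\in\Sigma^\nu$ is *high* if some row has at least two complete groups. It *selects* $(e,i)$ if each row has exactly one complete group and this pair of groups maps to $(e,i)$. Otherwise it is *low*. Along an ascending chain the types occur in the order low, selecting, high, and at most one pair is selected.

**The data.** Let $\xi_j(X)=-2B\,z(X|_{[n]\setminus W_j})^2$ and $A_j=a_j+\xi_j$. Both ignore $W_j$. Viewed as families that do not depend on $h$, both are diminishing with floor $0$.

**The penalties.** For each constraint we add three families, and we omit the index $c$. Let $H=B\sum_j|n_{cj}|$, and put
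$$P=H(\ell-\theta)^2,\qquad K=H+10\max P.$$
Let $\varphi_{e,i}(X)=K-\Delta_P(X',i,e)$, where $X'$ is $X$ with $e$ unassigned. This function is modular, ignores $e$, and takes values in $[0,2K]$. Its gain for label $i'$ on $e'\ne e$ is $-2H\omega_e(i)\omega_{e'}(i')$, which lies in $[-2\max P,0]$. Define:

| $h$ | $Q^h(X)$ | $Q'^h(X)$ | $\Gamma^h(X)$ |
|---|---|---|---|
| low | $-P(X)$ | $K\lvert X\rvert$ | $3K(\lvert X\rvert+1)$ |
| selects $(e,i)$ | $-K(\lvert X\rvert+1)-\mathbf 1[X(e)\ne i]\,\varphi_{e,i}(X)$ | $K(\lvert X\rvert+1)+\varphi_{e,i}(X)$ | $3K\cdot\mathbf 1[X(e)=i]$ |
| high | $-K(\lvert X\rvert+1)$ | $0$ | $K(n+1)$ |

The functions in the last two columns are modular, with nonnegative gains that do not increase down the column. So $Q'$ and $\Gamma$ are diminishing with floor $0$.

In the middle row, the gain of $Q^h$ on $e$ is $-\Delta_P(X,i,e)$ for label $i$, and $-K$ for the other labels. Its gain for label $i'$ on $e'\ne e$ is
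$$-K+\mathbf 1[X(e)\ne i]\cdot2H\omega_e(i)\omega_{e'}(i').$$
All these gains lie between $-K$ and the corresponding gains of $-P$. They are non-increasing in $X$, as are the gains of $-P$, because the weights are nonnegative. So $Q$ is diminishing with floor $-K$.

We obtain $f_a$ by applying Lemma 5.1 to these families and, for each constraint, the inequalities
$$\sum_jn_{cj}(A_j-\xi_j)\ge Q,\qquad-\Gamma\le Q+Q'\le\Gamma.\tag{2}$$

### 6.3 Analysis

*Proof of Proposition 6.1.* Item 1 is immediate. The inequalities involving $\Gamma$ hold in every row of the table. We have $Q^h(X)\le-H$ unless $h$ is low and $\ell(X)=\theta$, in which case $Q^h(X)=0$. This proves Item 2.

For Item 3, take the families and up-sets supplied by Lemma 5.1, marking the families with tildes. Call $X$ *$h$-bad* if $X\notin U^h$ or some recovered family differs from its original at $(h,X)$. Let $\eta_h$ be the measure of the $h$-bad points, so $\mathbb E_h\eta_h=O(\varepsilon)$.

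**Step 1: fixing the selector.** Choose $h_0$ uniformly among the points with no complete group. These have measure $(1-p)^{2R}\ge1/16$. For each $(e,i)$, fix a pair of groups selecting it. Obtain $h_{e,i}\succeq h_0$ by giving the unassigned coordinates in those two groups independent uniform labels from $[k]$.

Each $h_{e,i}$ is uniform on a set of measure $p^2(1-p)^{2R-2}\ge1/(64R^2)$, and these sets are disjoint. We can therefore fix an outcome with
$$\eta_{h_0}=O(\varepsilon),\qquad\sum_{e,i}\eta_{h_{e,i}}=O(\varepsilon n).$$

**Step 2: recovering the penalties.** Fix a constraint and a pair $(e,i)$, and write $h=h_{e,i}$. We claim that all but an $O(\eta_h)$ fraction of the points $X$ with $X(e)=0$ satisfy
$$\Delta_{\tilde Q^{h_0}}(Y,i,e)\ge-\Delta_P(Y,i,e)\quad\text{for all }Y\succeq X\text{ with }Y(e)=0.\tag{3}$$

Work in the slice $X(e)=0$. There $\Gamma^h=0$, so (R1) shows that $\tilde\Gamma^h$ vanishes on an up-set of relative measure $1-O(\eta_h)$. On its intersection with $U^h$, the inequalities (2) give $\tilde Q^h+\tilde Q'^h=0$.

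On this slice, $Q^h$ and $Q'^h$ are modular and sum to zero. So (R3) applies to $\tilde Q^h-Q^h$ and $\tilde Q'^h-Q'^h$. For all but an $O(\eta_h)$ fraction of $X$, we get $\tilde Q^h(Y)=Q^h(Y)$ at every $Y\succeq X$ in the slice.

Discard also those $X$ for which $X_e^i$ is $h$-bad. For the remaining $X$, the floor $-K$ holds throughout $F(X_e^i)$, so
$$\tilde Q^h(Y_e^i)\ge Q^h(X_e^i)-K(|Y|-|X|)=Q^h(Y_e^i).$$
Hence $\Delta_{\tilde Q^h}(Y,i,e)\ge-\Delta_P(Y,i,e)$. Since $h_0\preceq h$ and $\tilde Q$ is diminishing, (3) follows.

Let $\mathrm{Blk}(X)$ consist of the unassigned $e$ for which (3) fails for some label and some constraint. Its expected size is $O(\varepsilon n)$. If $X$ is not $h_0$-bad, then $\tilde Q^{h_0}(X)=-P(X)$. Summing (3) along a chain gives $\tilde Q^{h_0}\ge-P$ on $\mathrm{Cube}(X)$. By (2), the functions $\tilde A_j^{h_0}-\tilde\xi_j^{h_0}$ satisfy the conditional system on $\mathrm{Cube}(X)$.

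**Step 3: restoring the ignored coordinates.** Let $A$ be one of $A_j,\xi_j$, and let $\tilde A$ be its recovered function at $h_0$. Write $X=(X',X'')$ with $X''\in\Sigma^{W_j}$. Fix $X'$, and let $\eta$ be the fraction of $X''$ for which $X$ is $h_0$-bad.

Apply (R1) to $X''\mapsto\tilde A(X',X'')-A(X')$. For all but an $O(\eta)$ fraction of $X''$, we have $X\in U^{h_0}$ and all gains of $\tilde A$ on $W_j$ vanish at $X$. They then vanish throughout $F(X)$, since they diminish and have floor $0$ there.

Classify each $X''$ by the function $Y'\mapsto\tilde A(Y',X'')$ on $F(X')$. Two of the points just described lie in the same class if they have a common upper bound. By Lemma 4.4, one class has measure $1-O(\eta)$.

Let $A^\sharp(Y')$ be the value that $\tilde A(Y',\cdot)$ takes on more than half of its domain, or $0$ if there is none. If the large class has measure above $1/2$ and contains one of the points $X''$ just described, then $A^\sharp=\tilde A$ on $F(X',X'')$. If its measure is at most $1/2$, then $\eta=\Omega(1)$, and we discard this $X'$. Averaging over $X'$ shows that $A^\sharp=\tilde A$ on $F(X)$ for all but an $O(\varepsilon)$ fraction of $X$.

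Set $\tilde a_j=A_j^\sharp-\xi_j^\sharp$. Let $G$ consist of the points that are not $h_0$-bad and for which all these equalities hold. ∎

## 7 Simulating table programs

### 7.1 Setup

Fix $\delta\in(0,1/10)$. For large $m$, let $M$ be a prime between $\frac12q^{(1-4\delta)m/q}$ and $q^{(1-4\delta)m/q}$. In particular, $M\ge q^{m/(2q)}$. We identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$. The following lemma is proved in Appendix A.

**Lemma 7.1 (Hashing lemma).** *For large $m$, there is a map $\pi:\Sigma^m\to\mathbb Z_M$ of the form $\pi(X)=\sum_ew_e(X(e))$, with $w_e(0)=0$, such that:*

(a) *$\pi$ is onto on every subcube with at least $(1-\delta)m/q$ free coordinates;*

(b) *every value of $\pi$ has probability at most $2/M$ under $\mu$.*

A *table program* has finitely many unknown tables $T_j:\mathbb Z_M^D\to\mathbb R$. It may also have *parameters* $\rho_1,\dots,\rho_L\in[q^{m'}]$, where $q^{m'}<M$.

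Let $\mathbf e_t$ be the $t$-th unit vector. Each equation requires a fixed integer combination of entries $T_j(c)$ and $T_j(c+\mathbf e_t)$ to vanish for every $c$ in a box. Each side of the box is either a fixed interval or a singleton $\{\rho_s\}$.

The program also specifies which parameters each table ignores. A *filling* gives a tuple of tables $T^\rho$ for every $\rho$, respecting these specifications. The *shape* of the program consists of $D$, the numbers of tables and parameters, and the integer coefficients.

We encode a filling on the following blocks of coordinates.

- Each parameter $\rho_s$ has a block of size $m'$ holding the base-$q$ digits of $\rho_s-1$.
- There are $D$ blocks $X_1,\dots,X_D$ and a *spare* block $X_*$, each of size $m$.
- There is a *counter* $X_{\rm cnt}$ of size $4qm$.

The blocks other than the parameter blocks form the *workspace*. Put $c(X)=(\pi(X_1),\dots,\pi(X_D))$. The positions *touched* by $X$ are those obtained from $c(X)$ by replacing at most one coordinate by $\pi(X_*)$, and then adding at most one unit vector.

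**Proposition 7.2.** *Let a table program and a bound $B$ be given. One can associate with every filling $T$ bounded by $B$ a function $f_T$, on these blocks and $o(m)$ further coordinates, with the following properties.*

1. *The value $f_T(\cdot,X)$ depends on $T$ only through the entries of $T^\rho$ touched by $X$, where $\rho$ is encoded in $X$.*
2. *If $T^\rho$ solves the program for every $\rho$, then $f_T$ is $k$-submodular.*
3. *Suppose $f_T$ is within distance $\varepsilon$ of a $k$-submodular function. Then there is a set of good points $X$ of measure at least $1-\eta$, where $\eta=O(\varepsilon)+o(1)$. Each good $X$ has a solution $\hat T^X$ of the program for its parameters $\rho$, and:*
   - (i) *$\hat T^X$ and $T^\rho$ agree at $c(X)$.*
   - (ii) *On all but an $\eta$ fraction of the lines in workspace directions, all $q$ points are good and have the same solution.*
   - (iii) *If two good points differ only in parameters ignored by $T_j$, their solutions have the same $j$-th table.*

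*The implicit constants depend only on $k$, $\delta$ and the shape, and $o(1)$ refers to $m\to\infty$.*

### 7.2 Construction

**Removing the boxes.** By adding auxiliary tables, we reduce to requirements of three kinds.

- **(P1)** An integer combination of the entries $T_j(c)$ is nonnegative, either for all $c$ or for all $c$ with $c_t\equiv a$. Here $a$ is a constant, or a parameter plus a constant.
- **(P2)** $T_{j'}(c)=T_j(c+\mathbf e_t)$ for all $c$.
- **(P3)** A table equals a prescribed constant.

Let $H$ bound the left sides of all equations, in absolute value, for fillings bounded by $B$. Consider the table
$$S_{t,a}(c)=H\cdot\big((c_t-a)\bmod M\big).$$
It is the only table that equals $0$ where $c_t\equiv a$, equals $H(M-1)$ where $c_t\equiv a-1$, and increases by at most $H$ at each step in direction $t$. These conditions can be written using (P1)–(P3). For a side $[a,a')$ of a box,
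$$S_{t,a}(c)-S_{t,a'}(c)+H\big(M-(a'-a)\big)=HM\cdot\mathbf 1[c_t\notin[a,a')].$$
The length $a'-a$ does not depend on the parameters.

Replace each equation by the requirement that the absolute value of its left side is at most the sum of these expressions over $t$. Every solution of the new program restricts to a solution of the old one. Every solution of the old program bounded by $B$ extends to the new one. We extend any filling by the intended auxiliary tables, which are shifts of original tables or do not depend on the filling.

**The conditional system.** Let $a_j(X)=T_j^\rho(c(X))$. Define $a_{j,t}$ in the same way, with $\pi(X_*)$ in place of $\pi(X_t)$.

Both functions are required to ignore the counter and the parameter blocks ignored by $T_j$. In addition, $a_j$ ignores $X_*$ and $a_{j,t}$ ignores $X_t$. For tables of kind (P3), they ignore all coordinates.

Impose each inequality (P1) on the $a_j$, under the condition $\pi(X_t)\equiv a$ where applicable. Also impose
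$$\pi(X_*)\equiv\pi(X_t)\ \Longrightarrow\ a_j=a_{j,t}\qquad\text{for all }j,t,\tag{4}$$
$$\pi(X_*)\equiv\pi(X_t)+1\ \Longrightarrow\ a_{j'}=a_{j,t}\qquad\text{for each requirement (P2)}.\tag{5}$$

Each condition has the form $\sigma(X)\equiv b\pmod M$, where $0\le b<M$ and $\sigma$ is a sum of at most $2m$ coordinate weights in $\{0,\dots,M-1\}$. Replace it by the integer equation
$$\sigma(X)+M\,|X_{\rm cnt}|=b+M(4q-1)m.\tag{6}$$
Equation (6) implies the congruence. Conversely, if the congruence holds, then (6) holds for some value of $z(X_{\rm cnt})$ in $[m,3m]$.

Let $f_T$ be the function supplied by Proposition 6.1.

### 7.3 Analysis

*Proof of Proposition 7.2.* Items 1 and 2 follow from the construction. For Item 3, take $\tilde a$, $G$ and $\mathrm{Blk}$ from Proposition 6.1. Call $X\in G$ *good* if:

- it has at most $\delta m/(3q)$ blocked elements;
- each of $X_1,\dots,X_D,X_*$ has at least $(1-\delta/3)m/q$ unassigned elements;
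- the counter has at least $3m$ unassigned elements.

There are $O(m)$ coordinates in total. By Markov's and Hoeffding's inequalities, the good points have measure $1-O(\varepsilon)-o(1)$.

Fix a good $X$, and let $\mathcal K(X)$ be the part of $\mathrm{Cube}(X)$ with the same parameters as $X$. This is a product over the workspace blocks. Each block of size $m$ takes every hash value, by Lemma 7.1(a). The counter takes every number of unassigned elements in $[m,3m]$. Since $\tilde a$ ignores the counter, every constraint holds on $\mathcal K(X)$ whenever its congruence does.

Consider two points of $\mathcal K(X)$ that differ only in block $t$ and have the same hash there. Give the spare block that hash too. By (4), the value of $\tilde a_j$ at each point equals that of $\tilde a_{j,t}$, which ignores block $t$. So the two values are equal.

Hence $\tilde a_j(Y)=\hat T_j^X(c(Y))$ on $\mathcal K(X)$ for a unique table $\hat T_j^X$. By (4) again, $\tilde a_{j,t}$ reads the same table using the spare block. These tables satisfy (P1), and (5) gives (P2). The equality $\tilde a(X)=a(X)$ gives (P3) and (i).

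Suppose $X$ and $X'=X_e^i$ are good, where $e\notin\mathrm{Blk}(X)$ is in the workspace. In each block of size $m$, the subcube $\mathcal K(X)\cap\mathcal K(X')$ has at least
$$(1-\delta/3)\frac mq-\frac{2\delta m}{3q}=(1-\delta)\frac mq$$
free coordinates. It therefore reaches every position, and $\hat T^X=\hat T^{X'}$. A random workspace line contains a point that is not good, or has its direction blocked at its bottom, with probability $O(\varepsilon)+o(1)$. This proves (ii).

For (iii), the workspace parts of the two cubes intersect in a subcube with the same lower bound on free coordinates. The function $\tilde a_j$ ignores the parameters in which the points differ, so the two tables agree. ∎

## 8 The lower bounds

### 8.1 Setup

Let $\Omega$ be finite, and let $V\subseteq\mathbb R^\Omega$ be a subspace defined over $\mathbb Q$. A set $\mathcal Q\subseteq\Omega$ *hides* a vector $y$ if some vector of $y+V$ vanishes on $\mathcal Q$.

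**Lemma 8.1 (Masking lemma).** *Let $(y^s)_s$ be a nonempty finite family of rational vectors. Suppose every set of at most $t$ entries hides at least $9/10$ of them. Then there are a positive integer $K$ and finitely supported distributions, YES on $V$ and NO on $\bigcup_s(Ky^s+V)$, with the following property. An adaptive algorithm that reads at most $t$ entries and accepts YES with probability at least $2/3$ also accepts NO with probability at least $1/2$.*

*Proof.* Whenever $\mathcal Q$ hides $y^s$, choose a rational vector $v(s,\mathcal Q)\in V$ that agrees with $y^s$ on $\mathcal Q$. Let $K$ be a common denominator of these vectors.

Fix a basis of the lattice $V\cap\mathbb Z^\Omega$. Let $v$ have independent uniform integer coefficients in $[-R,R]$ in this basis. YES is the law of $v$, and NO is the law of $v+Ky^s$ for uniform $s$. Shifting $v$ by a fixed lattice vector changes its law by $o(1)$ in total variation as $R\to\infty$.

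For a deterministic algorithm, let $E_{\mathcal Q}$ be the set of inputs on which it reads exactly $\mathcal Q$ and accepts. Membership depends only on the entries in $\mathcal Q$. If $\mathcal Q$ hides $y^s$, then
$$\Pr[v+Ky^s\in E_{\mathcal Q}]=\Pr[v+Kv(s,\mathcal Q)\in E_{\mathcal Q}]\ge\Pr[v\in E_{\mathcal Q}]-o(1).$$
Average over $s$ and sum over the finitely many sets $\mathcal Q$. For large $R$, chosen independently of the algorithm,
$$\Pr_{\rm NO}[\text{accept}]\ge0.9\Pr_{\rm YES}[\text{accept}]-0.1.$$
The same inequality holds for randomized algorithms by averaging. ∎

Because the supports are finite, we can use one bound $B$ for both distributions when applying Proposition 7.2. In both proofs below, we first fix $\delta$ and $L$, then choose $\varepsilon$, and finally let $m$ grow. For a given $n$, we take the largest $m$ that fits and pad with ignored coordinates.

### 8.2 Proof of Theorem 1.2

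Let $d=\lceil M^{1-\delta}\rceil$. A *sharing* is a tuple $y=(y_0,\dots,y_L)$ of real functions on $\{0,\dots,M-1\}^L$ such that, for every $t\ge1$:

- on each line in direction $t$, the function $y_t$ is a real polynomial of degree less than $2d$;
- $y_t(c)=y_{t-1}(c)$ whenever $c_t<d$.

Let $V$ be the space of sharings with $y_0=0$. For each $s\in\{0,\dots,d-1\}^L$, interpolation gives a rational sharing $y^s$ whose level $0$ is the indicator of $s$.

**Claim 8.2.** *If $y\in Ky^s+V$ with $K\ne0$, and $\hat y\in V$, then $y_L$ and $\hat y_L$ agree on at most a $2dL/M$ fraction of the points.*

*Proof.* Let $w=y-\hat y$, so $w_0(s)\ne0$. Suppose $w_{t-1}(c_1,\dots,c_{t-1},s_t,\dots,s_L)\ne0$. Since $s_t<d$, the function $w_t$ is a nonzero polynomial on the line through this point in direction $t$. It has fewer than $2d$ roots. By induction, $w_L$ is nonzero on at least $(M-2d)^L$ points. ∎

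**Claim 8.3.** *A set $\mathcal Q$ of entries hides all but at most $|\mathcal Q|$ of the $y^s$.*

*Proof.* Let $\mathcal Q_t$ be the positions of $\mathcal Q$ at level $t$. We define sets $S_L,\dots,S_0$, starting from $S_L=\mathcal Q_L$. Call a line in direction $t$ *heavy* if it contains more than $d$ points of $S_t$. Put
$$S_{t-1}=\mathcal Q_{t-1}\cup\{c:\ c_t<d,\text{ and }c\text{ lies in }S_t\text{ or on a heavy line in direction }t\}.$$
Each line contributes no more points to the second set than it has in $S_t$. So $|S_{t-1}|\le|\mathcal Q_{t-1}|+|S_t|$, and $|S_0|\le|\mathcal Q|$.

Let $s\notin S_0$. Starting from the indicator of $s$, we build a sharing in which $y_t$ vanishes on $S_t$. On a heavy line, $y_{t-1}$ vanishes at the first $d$ points, so we use the zero polynomial. On any other line, we interpolate $y_{t-1}$ at the first $d$ points and zero at the at most $d$ further points of $S_t$. Points of $S_t$ among the first $d$ belong to $S_{t-1}$, so they also receive zero. The resulting sharing lies in $y^s+V$ and vanishes on $\mathcal Q$. ∎

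**The program.** There are no parameters, and $D=L+1$. Write positions as $(r,c)$, with $r\in\mathbb Z_M$ and $c\in\mathbb Z_M^L$. The tables are $T_0,\dots,T_L,T_*$. For $t\in[L]$, impose
$$
\begin{aligned}
T_t(r+1,c)&=T_t(r,c+\mathbf e_t)-T_t(r,c)&&\text{for }r,c_t\le M-2,\\
T_t(2d,c)&=0,\\
T_t(0,c)&=T_{t-1}(0,c)&&\text{for }c_t<d.
\end{aligned}
$$
Also impose
$$T_0(0,c)=0,\qquad T_*(0,c)=T_L(0,c),\qquad T_*(r+1,c)=T_*(r,c).$$
A sequence whose differences of order $2d$ vanish is a polynomial of degree less than $2d$. So in any solution, the rows $T_t(0,\cdot)$ form an element $\hat y\in V$, and $T_*(r,c)=\hat y_L(c)$.

Given a sharing $y$, set $T_0(r,c)=y_0(c)$ and $T_*(r,c)=y_L(c)$. For $t\ge1$, let $T_t(r,c)$ be the $r$-th forward difference, at $c_t$, of the polynomial of $y_t$ on the line through $c$ in direction $t$. If $y\in V$, this is a solution, and $f_T$ is $k$-submodular.

**Distance.** Let $y\in Ky^s+V$ with $K\ne0$, and suppose $f_T$ is within distance $\varepsilon$ of a $k$-submodular function. Let $n_1=(L+2+4q)m$ be the size of the workspace. For uniform $X$, put $\chi=\hat T^X$ if $X$ is good, and $\chi=\bot$ otherwise.

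Write $\mathrm H$ for entropy, $\mathrm I$ for mutual information, and $X_{-e}$ for the coordinates other than $e$. Since the coordinates are independent, Proposition 7.2(ii) gives
$$\mathrm H(\chi)=\sum_e\mathrm I(\chi;X(e)\mid X_{<e})\le\sum_e\mathrm I(\chi;X(e)\mid X_{-e})=\sum_e\mathrm H(\chi\mid X_{-e})\le\eta\,n_1\ln q.$$
By Markov's inequality, at least half of the points have a value of $\chi$ whose probability is at least $q^{-2\eta n_1}$. For $\eta<1/2$, one such value is a solution.

By Proposition 7.2(i) and Lemma 7.1(b), this solution agrees with $T$ on at least a $2^{-D}q^{-2\eta n_1}$ fraction of the positions. Applying Claim 8.2 to the table $T_*$ gives
$$2^{-D}q^{-2\eta n_1}\le\frac{2dL}M\le4L\,q^{-\delta m/(2q)}.$$
This is false for large $m$ once $\eta<\delta/(8q(L+2+4q))$. Hence $f_T$ is $\varepsilon$-far for some constant $\varepsilon=\varepsilon(k,\delta,L)>0$.

**Queries.** Each table entry is determined by at most $M$ entries of $y$. So a query to $f_T$ can be answered by reading $O(M)$ entries of $y$. By Claim 8.3, Lemma 8.1 applies with $t=\lfloor d^L/10\rfloor$. Every $\varepsilon$-tester therefore makes $\Omega(d^L/M)$ queries.

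Since $n=(L+2+4q+o(1))m$, this bound is $N^{\beta-o(1)}$, where
$$\beta=\frac1q\cdot\frac{(1-4\delta)\big((1-\delta)L-1\big)}{L+2+4q}.$$
Choose $\delta$ small and $L$ large so that $\beta>1/q-\gamma$. ∎

### 8.3 Proof of Theorem 1.3

Take $\delta=1/20$, $m'=\lfloor m/(4q)\rfloor$, $J=q^{m'}$ and $d=\lfloor J/2\rfloor$. Then $J\le\sqrt M$.

Consider the $J$-ary tree of depth $L$, whose leaves are the tuples $\rho\in[J]^L$. A *tree sharing* gives every node $v$ a real label $y(v)$. Each internal node must have a polynomial $p_v$ of degree at most $d$ with
$$p_v(0)=y(v),\qquad p_v(i)=y(v,i)\quad\text{for }i\in[J].$$
The leaf labels determine all other labels. Let $V$ be the space of leaf vectors with root label $0$. Let $y^1$ be the all-ones leaf vector, whose root label is $1$.

**Claim 8.4.** *Every set of fewer than $(d+1)^L$ leaves hides $y^1$.*

*Proof.* We show by induction on $L$ that any root label has a sharing that vanishes on the set. For $L=0$ the set is empty. For $L\ge1$, at most $d$ children of the root have $(d+1)^{L-1}$ or more of the given leaves below them. Choose a root polynomial with the required value at $0$ that vanishes at these children. Use the zero sharing below them, and the induction hypothesis below the others. ∎

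**The program.** The parameters are $\rho_1,\dots,\rho_L$, and $D=2$. Write positions as $(r,c)$. For each $t\in[L]$ there are tables $T_t$ and $C_t$, where $T_t$ ignores $\rho_t,\dots,\rho_L$. There is also a table $T_*$, required to be invariant under both unit shifts and hence constant. The other equations are
$$
\begin{aligned}
T_t(r+1,c)&=T_t(r,c+1)-T_t(r,c)&&\text{for }r\le d,\ c<J,\\
T_t(d+1,c)&=0&&\text{for }c\le J,\\
C_t(0,c+1)&=C_t(0,c)&&\text{for }c<J,\\
C_t(0,\rho_t)&=T_t(0,\rho_t),
\end{aligned}
$$
together with
$$T_1(0,0)=0,\qquad T_{t+1}(0,0)=C_t(0,0)\ \ (t<L),\qquad T_*(0,0)=C_L(0,0).$$
In any solution, $T_t(0,\cdot)$ agrees on $\{0,\dots,J\}$ with a unique polynomial $\hat p_t$ of degree at most $d$. These polynomials satisfy
$$\hat p_1(0)=0,\qquad\hat p_{t+1}(0)=\hat p_t(\rho_t),\qquad\hat p_L(\rho_L)=T_*.\tag{7}$$

Given a tree sharing, define a filling as follows. Let $T_*^\rho$ be the constant $y(\rho)$. For $c\le J$, let $T_t^\rho(r,c)$ be the $r$-th forward difference of $p_{(\rho_1,\dots,\rho_{t-1})}$ at $c$, and let $C_t^\rho(r,c)=y(\rho_1,\dots,\rho_t)$. For $c>J$, set both to zero.

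Let $T^\circ$ be the filling obtained by replacing every $T_t$ and $C_t$ by zero, while keeping $T_*$. Our hard function is $f_{T^\circ}$. A query to it can be answered by reading one leaf.

**Root label zero.** In this case $T$ solves the program, so $f_T$ is $k$-submodular. It differs from $f_{T^\circ}$ only on queries that touch a position with $c\le J$. By Lemma 7.1(b), these have measure $O(J/M)=O(M^{-1/2})$. For large $n$ this is at most $2^{-\alpha n}$, for some $\alpha=\alpha(k,L)>0$.

**Root label nonzero.** Suppose $f_{T^\circ}$ is within distance $\varepsilon$ of a $k$-submodular function, and apply Proposition 7.2. Fix a setting of the workspace for which at least a $1-\eta$ fraction of the leaves $\rho$ give good points. Call those leaves good, and call a node *live* if its subtree contains a good leaf.

For a live internal node $v$ at depth $t-1$, let $\hat p_v$ be the polynomial $\hat p_t$ in the solution of any good leaf below $v$. By (iii), it does not depend on the leaf. Set $\hat y=0$ at the root, and $\hat y(v,i)=\hat p_v(i)$ at the children of each live internal node. By (7), every live internal node satisfies $\hat p_v(0)=\hat y(v)$. By (7) and (i), every good leaf satisfies $\hat y(\rho)=y(\rho)$.

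Call a node *wrong* if it is not live or if $\hat y$ and $y$ differ there. The root is wrong. At least half of the children of a wrong internal node $v$ are wrong. This is clear if $v$ is not live. Otherwise $\hat p_v\ne p_v$, and the two polynomials agree at no more than $d\le J/2$ points.

So at least a $2^{-L}$ fraction of the leaves are wrong, and none of these is good. This is a contradiction once $\eta<2^{-L}$. Hence $f_{T^\circ}$ is $\varepsilon$-far for some constant $\varepsilon=\varepsilon(k,L)>0$.

**Queries.** By Claim 8.4 and Lemma 8.1, distinguishing the two cases requires at least $(d+1)^L\ge(J/2)^L$ queries. Since $n=Lm'+(3+4q+o(1))m$, this is at least $N^{\beta-o(1)}$, where
$$\beta=\frac{L}{L+4q(3+4q)}.$$
Choose $L$ so large that $\beta>1-\gamma$. ∎

## A Hashing on the hypergrid

We use the Cauchy–Davenport theorem: if $M$ is prime and $A,A'\subseteq\mathbb Z_M$ are nonempty, then $|A+A'|\ge\min(M,|A|+|A'|-1)$ (see [TV06]).

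*Proof of Lemma 7.1.* Choose the weights $w_e(i)$, for $i\in[k]$, independently and uniformly from $\mathbb Z_M$. We show that each property fails with probability $o(1)$.

**Property (b).** Distinct nonzero points of $\Sigma^m$ give distinct nonzero $0/1$ combinations of the weights. Their hashes are therefore uniform and pairwise independent. By Chebyshev's inequality, a given value has more than $2q^m/M$ preimages with probability $O(M/q^m)$. Since $M\le q^{m/3}$, a union bound over the values finishes the argument.

**Property (a).** Coordinates fixed outside the free set only translate the image. So it suffices to show that, for every $S$ with $|S|\ge(1-\delta)m/q$, the sums over $\Sigma^S$ cover $\mathbb Z_M$.

Fix $S$, and expose its weights one element at a time. The set $A$ of attainable sums starts as $\{0\}$, and each step replaces it by
$$A'=A+\{0,w_e(1),\dots,w_e(k)\}.$$
Put $\beta=8^{-q/\delta}$ and $t=\lceil2/\beta\rceil$. Let $\sigma>0$ be sufficiently small in terms of $k$ and $\delta$, and put $\zeta=\sigma/(2t)$. We define success in three regimes, and check that each step fails with conditional probability at most $\beta$.

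1. *Suppose $|A|\le\sigma M$.* The step succeeds if $|A'|\ge q^{1-\delta}|A|$. Counting pairwise overlaps of the translates gives $\mathbb E[q|A|-|A'|]\le q^2\sigma|A|$. By Markov's inequality, the failure probability is at most $q^2\sigma/(q-q^{1-\delta})\le\beta$.

2. *Suppose $\sigma M<|A|<(1-\sigma)M$.* The step succeeds if $|A'|\ge|A|+\zeta M$. The function $\phi(w)=|(A+w)\setminus A|$ is subadditive and has mean at least $\sigma M/2$. Let $E=\{w:\phi(w)<\zeta M\}$. If $|E|\ge\beta M$ and $M$ is large, Cauchy–Davenport shows that every residue is a sum of $t$ elements of $E$. Then $\phi<\sigma M/2$ everywhere, a contradiction. So $\Pr[w_e(1)\in E]\le\beta$.

3. *Suppose $(1-\sigma)M\le|A|<M$.* The step succeeds if $M-|A'|\le\sqrt\sigma\,(M-|A|)$. The left side has mean at most $\sigma(M-|A|)$, so the failure probability is at most $\sqrt\sigma\le\beta$.

Before $A$ becomes $\mathbb Z_M$, the number of successful steps is at most
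$$\frac{\log_qM}{1-\delta}+\frac1\zeta+\frac{\ln M}{\ln(1/\sqrt\sigma)}+3\ \le\ (1+2\delta)\log_qM\ \le\ (1-2\delta)\frac mq,$$
for small $\sigma$ and large $m$. So if $S$ fails to cover $\mathbb Z_M$, at least $\delta m/q$ steps fail. This has probability at most $2^m\beta^{\delta m/q}=4^{-m}$. A union bound over the at most $2^m$ sets $S$ completes the proof. ∎
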